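\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\title{A Sharp Threshold for Recovering One Community\\ in an Arbitrary Independent Background}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A community is diagonally dominant if its $m$ members connect to one another with probability $p$ and to each other node with probability at most $q<p$. This paper asks when such a community can be recovered if the rest of the $n$-node network is arbitrary, subject only to being independent of the edges that touch the community. Suppose that $(m,p,q)$ is known, $m\le n/2$, $p/q$ and $1/(1-q)$ are bounded, and $m(p-q)^2/p\to\infty$. We show that the thresholds for almost exact and exact recovery are then the same as in an Erd\H{o}s--R\'enyi background, constants included. In particular, a planted clique of size $(2+\varepsilon)\log_2 n$ can be recovered from one of its members in every such background, whereas order $\sqrt n$ is known to be necessary if the background may depend on the other edges. When no parameter is known, one estimator recovers every community with $m(p-q)^2/p$ above a constant multiple of $\log n$. The proofs rest on a sequential Bayes-type update in which non-members need no likelihood. The estimators do not run in polynomial time.
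\end{abstract}

\section{Introduction}

Guarantees for community detection usually begin with a model for the whole network. This is so for Bayesian stochastic block models (SBMs) \cite{NS,PV,GBP}, for the sharp recovery threshold with communities of linear size \cite{AS}, and for results on many small communities \cite{CX,JHDF,GD}. Yet a real network may have a few clear communities and a large remainder that no block model describes \cite{ZLZ}.

Jiang and Tokdar \cite{JT} study SBMs with an unknown number of communities under \emph{diagonal dominance}, also called weak assortativity \cite{AL}. They observe that the community of a node can then be read from a single row of the matrix of edge probabilities, as the set where that row is largest. This argument makes no use of the rest of the matrix. Their statistical analysis does, because it goes through an estimate of the whole matrix in the sup-norm. One may ask whether the rest of the network matters at all.

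The closest earlier results give opposite answers in two extreme cases. Hajek, Wu and Xu \cite{HWX} find the sharp thresholds for one community planted in an Erd\H{o}s--R\'enyi graph. There a clique can be recovered once its size exceeds $2\log_2 n$. In the semirandom model of Feige and Kilian \cite{FK}, an adversary sees the edges that touch the community and then chooses the others. Steinhardt \cite{St} shows that a clique of size $o(\sqrt n)$ then cannot be recovered by any method, even when one member is revealed. Accordingly, the methods known to tolerate an arbitrary background need size at least of order $\sqrt n$ \cite{CSV,SCV,BKS,BBKS}, or a bound on the number of outlying nodes \cite{CL}. Between the extremes lies the usual statistical model, with independent edges and unrestricted edge probabilities outside the community. It includes every diagonally dominant SBM. To our knowledge, it was not known whether communities much smaller than $\sqrt n$ can be recovered in it.

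We show that in this model the background costs nothing. When the size and the two connection levels are known and satisfy Assumption \ref{A}, the thresholds of \cite{HWX} are attained uniformly over all backgrounds (Theorem \ref{thm:main}). The Erd\H{o}s--R\'enyi background is thus least favourable, and the $\sqrt n$ barrier of \cite{St} comes entirely from dependence. At the price of a constant factor, neither the parameters nor Assumption \ref{A} is needed (Theorem \ref{thm:adapt}). In a diagonally dominant SBM, each sufficiently large community is therefore recovered however numerous or small the other communities are.

A likelihood cannot be used directly, because there is no model for most of the edges. We reveal the nodes one at a time and keep weights on the possible sets of members. A hypothesis that calls the new node a member gets a Bayes update, and a hypothesis that calls it a non-member abstains. Weights cannot exceed one, and this forces some weight onto sets that overlap the true community. Abstention is borrowed from the ``specialists'' of online learning \cite{FSSW}. Mixing old weights with a posterior appears in \cite{BW} and in predictive recursion \cite{New,TMG}. The new steps are to let the hypotheses grow with the graph, which gives the sharp constant, and to pass from partial overlap to exact recovery without testing anything about the background.

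\section{Diagonally Dominant Communities}

\subsection{The model}

We observe a symmetric adjacency matrix $A$ on the nodes $[n]$, with
\[
A_{ij}\sim \mathrm{Ber}(\theta_{ij})\quad\text{independently for } i<j .
\]
For $0\le q<p\le1$, a set $C$ of $m\ge2$ nodes is an \emph{$(m,p,q)$-community} of $\theta$ if
\begin{equation}\label{eq:def}
\theta_{ij}=p\ \text{ for distinct } i,j\in C,\qquad \theta_{il}\le q\ \text{ for } i\in C,\ l\notin C .
\end{equation}
Nothing is assumed about $\theta_{ll'}$ for $l,l'\notin C$. These entries may be $0$ or $1$. Hence, by conditioning, our results for a given $C$ hold for any joint law of the edges outside $C$ that is independent of the edges touching $C$.

We call $C$ \emph{exchangeable} if $\theta_{il}$ does not depend on the choice of $i\in C$. Every block of a diagonally dominant SBM with at least two nodes is an exchangeable community.

A network can contain about $n/m$ identical communities, so an estimator must say which one it means. Our estimators return a set $\hat C_i$ for each node $i$, as an estimate of the community of $i$. They may use auxiliary randomness.

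Write $e(R,S)$ for the number of edges between disjoint sets $R$ and $S$, and $d(a\|b)$ for the Kullback--Leibler divergence between $\mathrm{Ber}(a)$ and $\mathrm{Ber}(b)$. Put
\[
\Delta=p-q,\qquad D=d(p\|q),\qquad \sigma=\frac{\Delta^2}{p},\qquad \chi=\frac{\Delta^2}{q(1-q)} .
\]
We use the Chernoff--Hoeffding bound \cite{Ho} throughout. If $\bar X$ is an average of $N$ independent Bernoulli variables and has mean $\mu$, then $\bP(\bar X\ge a)\le e^{-Nd(a\|\mu)}$ for $a\ge\mu$, and likewise for the lower tail. We also use the standard inequalities
\begin{equation}\label{eq:kl}
d(a\|b)\ge\frac{(a-b)^2}{2\max(a,b)},\qquad d(a\|b)\ge(\sqrt a-\sqrt b)^2 .
\end{equation}

The sharp constants need a mild condition on the two levels.

\begin{assumption}\label{A}
For a constant $\kappa>1$, $\ 0<q<p\le\kappa q$ and $q\le1-1/\kappa$.
\end{assumption}

This allows cliques ($p=1$), sparse networks ($p\to0$) and weak signals ($p/q\to1$).

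\begin{lemma}\label{lem:basic}
Under Assumption \ref{A}, $\sigma/2\le D\le\chi\le\kappa^2\sigma$ and $D\le\log\kappa$. For $0<\eta<1$,
\[
d(p-\eta\Delta\,\|\,q)\ge\{1-2\kappa^2\eta\log(e/\eta)\}\,D .
\]
\end{lemma}

In particular, $mD\to\infty$ implies $m\to\infty$ and $m\sigma\to\infty$. The lemma is proved in the Supplement.

\subsection{Lower bounds}

The two thresholds are described by
\[
\Gamma_1=\frac{mD}{2\log(n/m)},\qquad
\Gamma_2=\sup_{q<\tau<p}\min\left\{\frac{m\,d(\tau\|q)}{\log n},\ \frac{m\,d(\tau\|p)}{\log m}\right\}.
\]
The conditions $\Gamma_1>1$ and $\Gamma_2>1$ are those of \cite{HWX}, the second in a different form. The next result is their converse. We include a proof along the same lines, because here one member is revealed.

\begin{proposition}\label{prop:lower}
Let Assumption \ref{A} hold, with $m\le n/2$ and $mD\to\infty$. Draw $C$ uniformly among $m$-sets and $i$ uniformly from $C$. Let $\theta$ equal $p$ inside $C$ and $q$ on all other pairs.
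\begin{enumerate}
\item[(a)] If $\limsup\Gamma_1<1$, there is $\varepsilon>0$ such that every estimator has $\limsup\bP(|\hat C_i\sd C|\le\varepsilon m)<1$.
\item[(b)] If $\limsup\Gamma_2<1$, every estimator has $\limsup\bP(\hat C_i=C)<1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The hypotheses force $n/m\to\infty$. Compare the law of $(A,i)$ given $C$ with that of an Erd\H{o}s--R\'enyi graph and a uniform node. This bounds the mutual information between $C$ and $(A,i)$ by $\binom m2D+\log(n/m)$. There are at least $(n/m)^m$ possible sets $C$, and at most $\{en/(\varepsilon m)\}^{\varepsilon m}$ of them are within distance $\varepsilon m$ of a given set. By Fano's inequality the probability of success is at most
\[
\frac{m^2D/2+\log(n/m)+\log2}{(1-\varepsilon)m\log(n/m)-\varepsilon m\log(e/\varepsilon)}=\frac{\Gamma_1}{1-\varepsilon}+o(1).
\]

(b) Let $\Gamma_2\le1-\varepsilon$. By passing to subsequences we may treat two cases separately.

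Suppose $p>1-1/(2\kappa)$, so that $\Delta\ge1/(2\kappa)$. For fixed $\eta$ and $\tau=p-\eta\Delta$, we have $m\,d(\tau\|p)/\log m\to\infty$. Hence $m\,d(\tau\|q)\le(1-\varepsilon)\log n$. Taking $\eta$ small in Lemma \ref{lem:basic} gives $mD\le\log n$. Then $m=O(\log n)$ and $\limsup\Gamma_1\le1/2$, so (a) applies.

Suppose $p\le1-1/(2\kappa)$. Choose $\tau$ where the two ratios in $\Gamma_2$ are equal, so that both equal $\Gamma_2$. One of $\tau-q$ and $p-\tau$ is at least $\Delta/2$, so \eqref{eq:kl} gives $m\sigma\le8\log n$. Let $\eta=\varepsilon/(160\kappa)$ and $\tau^+=\tau+\eta\Delta$. On $[q,\tau^+]$, the derivative of $d(x\|q)$ is at most $(x-q)/q+(x-q)/(1-x)\le10\kappa\Delta/p$. Therefore $m\,d(\tau^+\|q)\le(1-\varepsilon/2)\log n$.

Fix $U\subset C\setminus\{i\}$ of size $\lceil m^{1-\varepsilon/2}\rceil$, and put $m_0=m-|U|$. For any laws $P,Q$ and event $E$, the data processing inequality gives $P(E)\ge\exp[-\{KL(Q\|P)+\log2\}/Q(E)]$. Apply this with $Q=\mathrm{Bin}(m_0,\tau)$ and with $Q=\mathrm{Bin}(m_0,\tau^+)$, using Chebyshev's inequality and $m\sigma\to\infty$ to get $Q(E)\to1$. For $j\in U$ and $l\notin C$ this gives
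\begin{align*}
\bP\{e(j,C\setminus U)\le(\tau+\eta\Delta/3)m_0\}&\ge m^{-1+\varepsilon-o(1)},\\
\bP\{e(l,C\setminus U)\ge(\tau+2\eta\Delta/3)m_0\}&\ge n^{-1+\varepsilon/2-o(1)}.
\end{align*}
These events are independent, so with probability tending to one such a $j$ and such an $l$ exist. Choose the first of each. The difference $e(j,U\setminus\{j\})-e(l,U\setminus\{j\})$ involves fresh edges. It has mean $o(m\Delta)$ and variance $o(m^2\Delta^2)$. So, with probability tending to one, exchanging $j$ for $l$ gives an $m$-set that contains $i$ and has more edges than $C$. The posterior mode, which maximizes the probability of success, then differs from $C$.
\end{proof}

\section{Consistent Local Community Detection}

\subsection{Identification strategy}

By \eqref{eq:def}, row $i$ of $\theta$ identifies the community of $i$. We need a version of this fact that uses only $A$. The number of edges inside a set is of no use, because the background may contain denser sets than $C$. Counting the neighbours of each node in an approximation of $C$ also fails, because a few wrongly included nodes may be joined to all non-members. We use cuts instead. Call a set $S$ \emph{$\tau$-cohesive} if
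\[
e(R,S\setminus R)\ge\tau\,|R|\,|S\setminus R|\qquad\text{for all } R\subset S .
\]
The cut between $S\setminus C$ and $S\cap C$ contains no background edge. This makes $C$ locally unique.

\begin{lemma}\label{lem:cohesive}
Let Assumption \ref{A} hold, let $C$ be an $(m,p,q)$-community in a graph with at most $n$ nodes, and let $q<\tau<p$.
\begin{enumerate}
\item[(i)] $C$ fails to be $\tau$-cohesive with probability at most $\sum_{1\le r\le m/2}\binom mr e^{-r(m-r)d(\tau\|p)}$.
\item[(ii)] Suppose $m\,d(\tau\|q)\ge\log n$. Let $0<\eta<1$ and $\tau'=\tau-\eta(\tau-q)$. With probability at least $1-ne^{-md(\tau'\|q)}-2n^{-5}$, no set $S\ne C$ with $|S|\ge m$ and $|S\setminus C|\le\eta^2m/(60\kappa)$ is $\tau$-cohesive.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is a union bound. For (ii), couple the edges between $C$ and its complement with larger independent $\mathrm{Ber}(q)$ variables, and write $e^+$ for the corresponding counts. Except with probability $ne^{-md(\tau'\|q)}$, every $l\notin C$ has $e^+(l,C)<\tau'm$.

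There are at most $n^{2r}$ pairs $R\subset C^c$, $U\subset C$ with $|R|=r$ and $s:=|U|\le r$. By the lower Chernoff bound, except with probability $\sum_{r\ge1}n^{2r-7r}\le2n^{-5}$, all such pairs satisfy
\[
e^+(R,U)\ge qrs-r\sqrt{14qr\log n}.
\]
Let $S\neq C$ be $\tau$-cohesive with $|S|\ge m$. Take $R=S\setminus C$ and $U=C\setminus S$, so that $r\ge1$ and $s\le r$. Then
\[
\tau r(m-s)\le e^+(R,C)-e^+(R,U)<\tau'rm-qrs+r\sqrt{14qr\log n}.
\]
Also $q\log n\le qm\,d(\tau\|q)\le\kappa m(\tau-q)^2$. Dividing by $rm(\tau-q)$ gives $\eta<r/m+\sqrt{14\kappa r/m}$. This is false when $r/m\le\eta^2/(60\kappa)$.
\end{proof}

\subsection{The sharp threshold}

It remains to get close to $C$. This is the main difficulty, and the next theorem resolves it.

\begin{theorem}\label{thm:approx}
For every $\kappa>1$ and $0<\varepsilon<1$ there is a constant $M$ with the following property. Suppose Assumption \ref{A} holds and
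\[
mD\ge(2+\varepsilon)\log(n/m),\qquad mD\ge M .
\]
Then sets $S_1,\dots,S_n$ can be computed from $A$ and $(m,p,q)$ such that, for every $\theta$ and every $(m,p,q)$-community $C$ of $\theta$,
\[
\bP\big(|S_i\sd C|\le\varepsilon m\ \text{ for all but at most $\varepsilon m$ nodes } i\in C\big)\ge1-e^{-m/M}.
\]
\end{theorem}

The proof is given in Section \ref{sec:proof}. Together with Lemma \ref{lem:cohesive}, it yields the main result.

\begin{theorem}\label{thm:main}
Let $(m,p,q)$ be known and satisfy Assumption \ref{A}, with $m\le n/2$ and $mD\to\infty$. There are an estimator $(\hat C_i)$ and a sequence $\varepsilon_n\to0$ for which the following hold with probability tending to one, uniformly over all $\theta$ and all $(m,p,q)$-communities $C$ of $\theta$.
\begin{enumerate}
\item[(a)] If $\liminf\Gamma_1>1$, then $|\hat C_i\sd C|\le\varepsilon_nm$ for all but $\varepsilon_nm$ members $i$ of $C$.
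\item[(b)] If also $\liminf\Gamma_2>1$, then $\hat C_i=C$ for all but $\varepsilon_nm$ members $i$ of $C$.
\end{enumerate}
If $C$ is exchangeable, each conclusion holds for any given member $i$ with probability tending to one. By Proposition \ref{prop:lower}, neither constant $1$ can be lowered.
\end{theorem}

\begin{proof}
For (a), apply Theorem \ref{thm:approx} with $\varepsilon=\varepsilon_n$ tending to zero slowly enough.

For (b), choose a constant $c>0$ and $\tau=\tau_n$ with $m\,d(\tau\|q)\ge(1+2c)\log n$ and $m\,d(\tau\|p)\ge(1+2c)\log m$. Let $\hat C_i$ be a $\tau$-cohesive $m$-set within distance $\varepsilon_nm$ of $S_i$ if there is one, and let $\hat C_i=S_i$ otherwise.

Define $c'$ by $(1-c')(1+2c)=1+c$. In Lemma \ref{lem:cohesive}(i), the terms with $r\le c'm$ are at most $m^{-cr}$, and the others sum to at most $2^mm^{-c'm/2}$. So $C$ is $\tau$-cohesive with probability tending to one.

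Lemma \ref{lem:basic}, applied to the pair $(\tau,q)$, gives a fixed $\eta$ with $m\,d(\tau'\|q)\ge(1+c)\log n$. If $|S_i\sd C|\le\varepsilon_nm$, then $|\hat C_i\setminus C|\le\varepsilon_nm$, and Lemma \ref{lem:cohesive}(ii) gives $\hat C_i=C$.

Finally, relabel the nodes by a uniform random permutation before running the procedure. All members of an exchangeable community then have the same probability of failure. It equals the expected fraction of members that fail, which tends to zero.
\end{proof}

In case (b), the sets returned by more than $m/2$ nodes form a list of fewer than $2n/m$ sets that contains $C$. The case $p=1$, $q=1/2$ deserves a separate statement.

\begin{corollary}
Fix $\varepsilon>0$ and a known $m$ with $(2+\varepsilon)\log_2n\le m\le n/2$. Let $C$ be a clique of size $m$, joined to the other nodes by independent fair coin tosses. Let the graph on the other nodes be arbitrary but independent of these tosses. Given one member, $C$ can be recovered exactly with probability tending to one, uniformly over that graph.
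\end{corollary}

\subsection{Proof of Theorem \ref{thm:approx}}\label{sec:proof}

The estimator has three stages. A recursion finds a small part of $C$. Repeating it gives a list of $e^{O(m)}$ sets, one of which is most of $C$. A second recursion lets most members of $C$ pick a correct set from that list. We describe the stages here and prove the three lemmas in the Supplement.

Using Lemma \ref{lem:basic}, fix an integer $J=J(\kappa,\varepsilon)$ so large that $\eta=1/J\le\varepsilon/20$ and
\[
\tau=p-\eta\Delta,\qquad D_\eta=d(\tau\|q)\qquad\text{satisfy}\qquad(1-6\eta)D_\eta\ge\frac{2D}{2+\varepsilon}.
\]
Put $\gamma=\eta/(8\kappa^2)$ and $g=\lceil\gamma m\rceil$. The hypotheses and Lemma \ref{lem:basic} give
\begin{equation}\label{eq:room}
\log\frac nm\le\frac{(1-6\eta)mD_\eta}2,\qquad\gamma\chi\le\frac{\eta D_\eta}2,\qquad n\le(2\kappa)^m .
\end{equation}
In the lemmas below, $mD$ is assumed to exceed a constant that depends only on $\kappa$ and $\varepsilon$. Then $m$, $m\sigma$ and $mD_\eta$ are also as large as we need.

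\paragraph{Finding part of the community.}
Let $W$ be a set of $w$ nodes, labelled $1,\dots,w$. Put $\alpha=m/(m+w)$, $\ell(1)=\tau/q$ and $\ell(0)=(1-\tau)/(1-q)$. We define weights $\pi_t$ on the subsets of $[t]$, starting from unit mass on $\emptyset$. For $S\subset[t-1]$, let
\[
L_t(S)=\prod_{j\in S}\ell(A_{tj}),\qquad Z_t=\sum_S\pi_{t-1}(S)L_t(S),
\]
\begin{equation}\label{eq:rec}
\pi_t(S)=(1-\alpha)\,\pi_{t-1}(S),\qquad\pi_t(S\cup\{t\})=\alpha\,\frac{\pi_{t-1}(S)L_t(S)}{Z_t}.
\end{equation}
After each step, sets of more than $m$ nodes are given weight zero. The total mass is always at most one. The second formula in \eqref{eq:rec} is Bayes' rule under the assumption that $t$ is a member. The first formula ignores the edges of $t$. So a non-member costs the true set a factor $1-\alpha$, whatever its edges are.

Let $\Psi(W)$ be the family of $g$-sets $T\subset W$ with $\pi_t\{S:S\supset T\}\ge(2\kappa)^{-m}$ for some $t$. A set of at most $m$ nodes has at most $2^m$ subsets, so
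\begin{equation}\label{eq:psi}
|\Psi(W)|\le n(4\kappa)^m\le(8\kappa^2)^m .
\end{equation}

\begin{lemma}\label{lem:rec}
Let $W$ be fixed. Suppose that $m'=|C\cap W|$ satisfies $m'\ge\eta m$ and
\[
m'D_\eta/2\ge\log(1+w/m)+\eta mD_\eta-\log7 .
\]
Then, with probability at least $1-2e^{-3m}$, some set in $\Psi(W)$ is contained in $C$.
\end{lemma}

\paragraph{Growing the part.}
Say that a node $t\notin S$ \emph{fits} $S$ if $e(t,S)\ge\tau|S|$. Every node fits $\emptyset$. Fix a node set $V_0$. For $T\subset V_0$, let $W(T)$ be the set of nodes of $V_0\setminus T$ that fit $T$. Define
\[
\cL_0=\{\emptyset\},\qquad\cL_{r+1}=\{T\cup T':T\in\cL_r,\ T'\in\Psi(W(T))\}.
\]
All sets in $\cL_r$ have size $rg$. Let $r_*$ be the least integer with $u:=r_*g>(1-6\eta)m$, and put $\cL=\cL_{r_*}$. Then $u\le m$. By \eqref{eq:psi}, $|\cL|\le e^{Bm}$ with $B=(1+1/\gamma)\log(8\kappa^2)$. The list $\cL$ depends only on the edges inside $V_0$.

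\begin{lemma}\label{lem:list}
If $|C\cap V_0|\ge(1-3\eta)m$, then with probability at least $1-e^{-m}$ some set in $\cL$ is contained in $C$.
\end{lemma}

\paragraph{Choosing from the list.}
The list can be far too long for the edges of one node to single out a correct set. The nodes therefore pool their information. Let $H_1,H_2$ be node sets disjoint from each other and from $V_0$, and put $f=\lceil\eta m/4\rceil$. Let $\cH$ consist of the pairs $(S,F)$ such that $S\in\cL$, at most $4m$ nodes of $H_1$ fit $S$, and $F$ is a set of $f$ of those nodes. Then $|\cH|\le e^{(B+3)m}$.

Start from the uniform law $\nu_0$ on $\cH$, and visit the nodes $t=1,2,\dots$ of $H_2$ in order. Put
\[
\cP_t=\{(S,F)\in\cH:t\text{ fits }S\},\qquad\cQ_t=\{(S,F)\in\cP_t:t\text{ fits }F\}.
\]
If $\cQ_t$ is empty, set $\nu_t=\nu_{t-1}$ and $S_t=\emptyset$. Otherwise draw $(S_t,F_t)$ from $\nu_{t-1}(\cdot\mid\cQ_t)$, leave the weights outside $\cP_t$ unchanged, and set
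\begin{equation}\label{eq:rec2}
\nu_t(h)=\frac{\nu_{t-1}(h)}2\left\{1+\mathbf 1_{\{h\in\cQ_t\}}\frac{\nu_{t-1}(\cP_t)}{\nu_{t-1}(\cQ_t)}\right\},\qquad h\in\cP_t .
\end{equation}
Each $\nu_t$ is a probability law with full support. If $\cH$ is empty, set all $S_t=\emptyset$.

\begin{lemma}\label{lem:select}
Suppose $|C\cap V_0|\ge(1-3\eta)m$ and $|C\cap H_1|\ge\eta m/2$. With probability at least $1-8e^{-m}$, all but $4\eta^2m$ nodes $t\in C\cap H_2$ satisfy $|S_t\sd C|\le10\eta m$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Assign the nodes independently and uniformly to $J$ parts $V^1,\dots,V^J$. With probability at least $1-2Je^{-\eta m/12}$, every part contains between $\eta m/2$ and $3\eta m/2$ members of $C$. For each $a$, run the three stages with $H_2=V^a$, $H_1=V^{a+1}$ (indices modulo $J$), and $V_0$ the remaining nodes. Every node receives a set in exactly one run.

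Condition on the partition and apply Lemma \ref{lem:select} to each run. Except with probability $8Je^{-m}$, all but $4J\eta^2m=4\eta m$ members receive a set within distance $10\eta m$ of $C$. Finally, $10\eta\le\varepsilon$, and $2Je^{-\eta m/12}+8Je^{-m}\le e^{-m/M}$ when $M$ is large and $mD\ge M$.
\end{proof}

\section{Unknown Parameters}

We now drop Assumption \ref{A} and the knowledge of $(m,p,q)$. The conclusion also becomes simultaneous over all communities and all their members.

\begin{theorem}\label{thm:adapt}
There are an absolute constant $M_0$ and an estimator $(\hat C_i)$, which uses no information other than $A$, with the following property. For every $\theta$, with probability at least $1-1/n$, we have $\hat C_i=C$ for every $(m,p,q)$-community $C$ of $\theta$ that satisfies
\begin{equation}\label{eq:adapt}
m\,\frac{(p-q)^2}{p}\ge M_0\log n
\end{equation}
and for every $i\in C$.
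\end{theorem}

Since $\Gamma_2\le\kappa^2m\sigma/\log n$, Proposition \ref{prop:lower} shows that in its setting \eqref{eq:adapt} is necessary up to the constant.

\begin{proof}
A node lies in at most one community. It is enough to fix $i$ and $C\ni i$ and to bound the probability of failure by $O(n^{-3})$. Note that \eqref{eq:adapt} forces $m$ and $n$ to be large when $M_0$ is.

\emph{Reduction.} Delete each edge independently with probability $1/2$, and work with the thinned graph. This halves $p$ and $q$. Then replace $q$ by $\max(q,p/2)$. Round $p$ down and $q$ up to multiples of $n^{-8}$, changing $\theta$ inside $C$ accordingly. The rounding changes the law of the graph by at most $n^{-6}$ in total variation. Now Assumption \ref{A} holds with $\kappa=2$, and $m\sigma\ge(M_0/16)\log n$.

\emph{A short list.} Remove node $i$. For every size $m'$ and every pair $(p',q')$ on the grid that satisfies Assumption \ref{A} with $\kappa=2$, run the estimator of Theorem \ref{thm:approx} with $\varepsilon=1/1000$. Replace each output by a $(p'+q')/2$-cohesive $m'$-set within distance $\varepsilon m'$, and discard it if there is none. This gives a list of at most $n^{18}$ nonempty sets, independent of row $i$.

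The set $C'=C\setminus\{i\}$ is an $(m-1,p,q)$-community of the remaining graph. Apply Theorem \ref{thm:approx}, and Lemma \ref{lem:cohesive} with $\eta=1/2$. For large $M_0$, the list contains $C'$ except with probability $O(n^{-3})$.

\emph{Selection.} We use a rule in the style of Lepski \cite{Le}. For $S$ in the list, let $s(S)=e(i,S)/|S|$, let $\mu(S)$ be the average of $\theta_{ij}$ over $j\in S$, and let $x(S)=5\sqrt{\log n/|S|}$. By \eqref{eq:kl}, except with probability $2n^{-7}$,
\[
|\sqrt{s(S)}-\sqrt{\mu(S)}|\le x(S)\qquad\text{for all $S$ in the list}.
\]
Let $\lambda=\max_S\{\sqrt{s(S)}-x(S)\}$. Let $\hat S$ be a largest set in the list with $\sqrt{s(S)}+x(S)\ge\lambda$.

Put $x_0=x(C')$ and $\xi=x_0/\sqrt\sigma$. The number $\xi$ is as small as we wish when $M_0$ is large. We have $\mu(S)\le p$ for all $S$, with equality at $C'$. So $\sqrt p-2x_0\le\lambda\le\sqrt p$, and $C'$ competes in the choice of $\hat S$. Hence $|\hat S|\ge m-1$ and $\sqrt{\mu(\hat S)}\ge\sqrt p-4x_0$. Since $\mu(\hat S)\le p-\Delta|\hat S\setminus C|/|\hat S|$, it follows that $|\hat S\setminus C|\le8\xi|\hat S|$. Therefore
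\[
|\hat S|\le2(m-1),\qquad|\hat S\sd C|\le16\xi|\hat S|+1\le|\hat S|/2000,\qquad x_0/2\le x(\hat S)\le x_0 .
\]

\emph{Exact recovery.} Put $\hat\tau=\{\lambda-4x(\hat S)\}_+^2$. Let $\hat C_i$ be a largest $\hat\tau$-cohesive set within distance $|\hat S|/2000$ of $\hat S$. If any of these choices is impossible, return $\{i\}$. The bounds above give
\[
\frac{p+q}2\le p-12\xi\Delta\le\hat\tau\le\tau_+:=(\sqrt p-2x_0)^2 .
\]
By \eqref{eq:kl}, $m\,d(\tau_+\|p)\ge100\log n$. So Lemma \ref{lem:cohesive}(i) shows that $C$ is $\tau_+$-cohesive, and hence $\hat\tau$-cohesive, except with probability $O(n^{-3})$. Then $\hat C_i$ is $(p+q)/2$-cohesive, $|\hat C_i|\ge m$, and $|\hat C_i\setminus C|\le m/500$. Lemma \ref{lem:cohesive}(ii) with $\eta=1/2$ gives $\hat C_i=C$, except with probability $O(n^{-3})$.
\end{proof}

\begin{corollary}\label{cor:sbm}
Consider an SBM with $K$ communities of sizes $n_a$, assignment $Z$ and connectivity matrix $P$. Let $\delta_a=P_{aa}-\max_{b\ne a}P_{ab}$, with the maximum read as zero if $K=1$. With probability at least $1-1/n$, every community with
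\begin{equation}\label{eq:sbm}
\delta_a>0\quad\text{and}\quad n_a\delta_a^2\ge M_0P_{aa}\log n
\end{equation}
is returned exactly by all its members. If all communities satisfy \eqref{eq:sbm}, then $K$ and $Z$ are recovered, up to the names of the labels.
\end{corollary}

With gaps bounded below, this allows $K$ of order $n/\log n$, whereas \cite{JT} consider $K\lesssim\sqrt n$. The statement in \cite{JT} also allows communities of two nodes, but some condition on the sizes is needed. Take two such communities with $P_{aa}=0.8$ and all off-diagonal entries of $P$ equal to $0.2$. Exchanging one node between them changes the laws of only four edges, so no procedure is consistent under both assignments.

Theorem \ref{thm:adapt} also has a Bayesian reading. Take any prior on $\theta$ under which node $i$ lies in a community satisfying \eqref{eq:adapt}, with any nonparametric model for the rest. The truth and a posterior draw have the same law given $A$, so each disagrees with $\hat C_i$ with probability at most $1/n$. The expected posterior probability of the true community of $i$ is thus at least $1-2/n$. This holds on average over the prior, and is not claimed at every fixed $\theta$.

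\section{Sparse Networks}

Theorem \ref{thm:main} covers sparse communities without change, even when the background is dense. Let $m=n^{\zeta+o(1)}\le n/2$ with $0<\zeta\le1$. Let $p=a\log n/m$ and $q=b\log n/m$ for constants $a>b>0$, and write $h(x,y)=x\log(x/y)-x+y$. Exact recovery is possible in every background if
\[
h(a,b)>2(1-\zeta)\qquad\text{and}\qquad\max_{b\le c\le a}\min\{h(c,b),\,h(c,a)/\zeta\}>1 .
\]
It is impossible in the Erd\H{o}s--R\'enyi background if either inequality is strictly reversed. For $\zeta=1$ the condition becomes
\[
\max_{0\le t\le1}\{ta+(1-t)b-a^tb^{1-t}\}>1 .
\]
This is the Chernoff--Hellinger divergence of \cite{AS}, computed from the edges into $C$ alone. For almost exact recovery of a community of linear size, $mD\to\infty$ is enough.

In Corollary \ref{cor:sbm}, if all $P_{aa}$ and $\delta_a$ are of order $\rho_n$, the requirement is $n_a\rho_n\gtrsim\log n$. For a fixed number of communities of comparable size, this asks for degrees of order $\log n$. The sparse result stated in \cite{JT} asks for degrees of order $\sqrt n$.

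\section{Concluding Remarks}

Diagonal dominance identifies a community without reference to the rest of the network. We have shown that the community can also be recovered without such reference. Under the conditions of Theorem \ref{thm:main}, this takes no more signal than it does in a homogeneous background.

Several limits should be noted. Independence between the background and the edges touching $C$ cannot be dropped, by \cite{St}. The estimators take exponential time. Polynomial time is not expected for $m\ll\sqrt n$, since the model contains the planted clique problem. We obtain the sharp constants only for known $(m,p,q)$, and we do not know whether adaptation has a cost in the constant. Finally, the weights in \eqref{eq:rec} and \eqref{eq:rec2} are not posteriors of an SBM, so our results do not settle the conjecture of \cite{JT} on the conjugate prior.

\begin{center}{\bf\large Supplement}\end{center}

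\section{Proofs}

\paragraph{Proof of Lemma \ref{lem:basic}.}
The bound $D\ge\sigma/2$ follows from \eqref{eq:kl}, and $D\le\chi$ is the usual bound by the chi-square divergence. Assumption \ref{A} gives $q(1-q)\ge p/\kappa^2$ and $D\le\log(p/q)\le\log\kappa$.

At $x=q+s\Delta$ with $0\le s<1$, the derivative of $d(x\|q)$ is
\[
\log\frac xq-\log\left(1-\frac{s\Delta}{1-q}\right)\le\frac\Delta q+\frac\Delta{1-q}\log\frac1{1-s}.
\]
Here we used that $y\mapsto-\log(1-sy)$ is convex on $[0,1]$ and vanishes at $0$. Integrating over $1-\eta<s<1$ gives $D-d(p-\eta\Delta\|q)\le\chi\,\eta\log(e/\eta)$. Finally, $\chi\le2\kappa^2D$. \qed

\paragraph{Proof of Lemma \ref{lem:rec}.}
Let $C_t=C\cap[t]$. These sets have at most $m$ nodes, so they are never removed. By \eqref{eq:rec},
\[
1\ge\pi_w(C_w)=\alpha^{m'}(1-\alpha)^{w-m'}\,\frac{\Lambda}{\prod_{t\in C_w}Z_t},\qquad\Lambda=\prod_{j<t,\ j,t\in C_w}\ell(A_{tj}).
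\]
Except with probability $\exp\{-\binom{m'}2\eta^2\sigma/2\}\le e^{-3m}$, the edge density of $C_w$ is at least $\tau$. In that case $\log\Lambda\ge\binom{m'}2D_\eta$. Also $(1-\alpha)^w\ge e^{-m}$. Hence
\begin{equation}\label{eq:Zlow}
\sum_{t\in C_w}\log Z_t\ge\binom{m'}2D_\eta-m'\log(1+w/m)-m .
\end{equation}

For $t\in C_w$, write $Z_t=Z_t'+Z_t''$, where $Z_t'$ collects the sets $S$ with $|S\cap C|<g$. The weights $\pi_{t-1}$ depend only on the edges inside $[t-1]$, and the edges from $t$ to $[t-1]$ are independent of those. We have $\bE\,\ell(A_{tj})\le1$ for $j\notin C$, because $\theta_{tj}\le q$. For $j\in C$,
\[
\bE\,\ell(A_{tj})=1+\frac{(p-q)(\tau-q)}{q(1-q)}\le1+\chi .
\]
So the conditional mean of $Z_t'$, given the edges inside $[t-1]$, is at most $e^{\gamma m\chi}$. Conditioning successively gives $\bE\prod_{t\in C_w}(1+Z_t')\le(2e^{\gamma m\chi})^{m'}$. By Markov's inequality, except with probability $e^{-3m}$,
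\begin{equation}\label{eq:Zup}
\sum_{t\in C_w}\log(1+Z_t')\le m'(\log2+\gamma m\chi)+3m .
\end{equation}

Suppose that no set in $\Psi(W)$ is contained in $C$. Since $C$ has at most $2^m$ subsets,
\[
\pi_{t-1}\{S:|S\cap C|\ge g\}\le2^m(2\kappa)^{-m}=\kappa^{-m}.
\]
As $L_t(S)\le\kappa^m$ whenever $|S|\le m$, this gives $Z_t''\le1$. Then \eqref{eq:Zlow} and \eqref{eq:Zup} imply
\[
m'\left\{\frac{(m'-1)D_\eta}2-\log(1+w/m)-\log2-\gamma m\chi\right\}\le4m .
\]
By the hypothesis and \eqref{eq:room}, the term in braces is at least $(\eta m-1)D_\eta/2-\log14$. This exceeds $4/\eta$ when $mD$ is large, which contradicts $m'\ge\eta m$. \qed

\medskip
The remaining proofs use five elementary bounds. For a fixed set $S$ and a node $t\notin S$, the Chernoff--Hoeffding bound and \eqref{eq:kl} give the first three.
\begin{enumerate}
\item[(F1)] If $t\in C$ and $S\subset C$, then $t$ fails to fit $S$ with probability at most $e^{-\eta^2\sigma|S|/2}$.
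\item[(F2)] If $t\notin C$ and $S\subset C$, then $t$ fits $S$ with probability at most $e^{-D_\eta|S|}$.
\item[(F3)] If $t\in C$ and $|S\setminus C|\ge2\eta|S|$, then $t$ fits $S$ with probability at most $e^{-\eta^2\sigma|S|/2}$.
\end{enumerate}
The last two follow from a union bound and from an exponential moment, respectively.
\begin{enumerate}
\item[(N1)] If each of at most $m$ events has conditional probability at most $\beta\le1$ given the earlier ones, then at least $r$ of them occur with probability at most $2^m\beta^r$.
\item[(N2)] If each of at most $n$ independent events has probability at most $\beta$, then more than $2n\beta+y$ of them occur with probability at most $e^{-y}$.
\end{enumerate}

\paragraph{Proof of Lemma \ref{lem:list}.}
Fix $T\subset C\cap V_0$ of size $v=rg$ with $0\le r<r_*$, so that $v\le(1-6\eta)m$. Put $W=W(T)$, $w=|W|$ and $m'=|C\cap W|$.

Either $T$ is empty or $v\ge\gamma m$. By (F1) and (N1), except with probability $e^{-3m}$, at most $\eta m$ members in $V_0\setminus T$ fail to fit $T$. By (F2) and (N2), except with probability $e^{-3m}$, at most $2ne^{-vD_\eta}+3m$ non-members fit $T$. On these events,
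\[
m'\ge(1-4\eta)m-v\ge2\eta m,\qquad1+\frac wm\le5+\frac{2n}m\,e^{-vD_\eta}.
\]
By \eqref{eq:room},
\begin{align*}
\log(1+w/m)-\log7&\le\{\log(n/m)-vD_\eta\}_+\\
&\le\{(1-6\eta)m-v\}D_\eta/2\ \le\ m'D_\eta/2-\eta mD_\eta .
\end{align*}
So $W$ meets the conditions of Lemma \ref{lem:rec}. The set $W$ is determined by the edges touching $T$, and these are independent of the edges inside $V_0\setminus T$. Applying Lemma \ref{lem:rec} conditionally, we find that $\Psi(W(T))$ contains a subset of $C$, except with total probability $4e^{-3m}$.

There are at most $2^m$ choices of $T$. So this holds for all of them at once, except with probability $4\cdot2^me^{-3m}\le e^{-m}$. By induction on $r$, each $\cL_r$ with $r\le r_*$ then contains a subset of $C$. \qed

\paragraph{Proof of Lemma \ref{lem:select}.}
Put $\beta=e^{-\eta^2\sigma f/2}$, which tends to zero as $mD\to\infty$. Note that $f\le u$. Each of the eight events below fails with probability at most $e^{-m}$, conditionally on the edges exposed before it.

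\emph{The edges inside $V_0$.} Lemma \ref{lem:list} gives the first event.
\begin{enumerate}
\item[(1)] Some $T^*\in\cL$ is contained in $C$.
\end{enumerate}
Fix the first such $T^*$. Call $S\in\cL$ \emph{bad} if $|S\setminus C|\ge2\eta u$. A set $S\in\cL$ that is not bad has $|S\sd C|\le10\eta m$, since $(1-6\eta)m<u\le m$.

\emph{The edges between $V_0$ and $H_1$.}
\begin{enumerate}
\item[(2)] At most $4m$ nodes of $H_1$ fit $T^*$. This follows from (F2) and (N2), since $ne^{-uD_\eta}\le m$ by \eqref{eq:room}.
\item[(3)] At most $\eta^2m$ members in $H_1$ fail to fit $T^*$. This follows from (F1) and (N1).
\item[(4)] Every bad $S\in\cL$ is fitted by fewer than $f/2$ members in $H_1$. By (F3) and (N1), this fails with probability at most $e^{Bm}2^m\beta^{f/2}\le e^{-m}$.
\end{enumerate}
By (2) and (3), $\cH$ contains a pair $h^*=(T^*,F^*)$ with $F^*\subset C$. Fix the first such pair. Call a pair $(S,F)\in\cH$ bad if $S$ is bad, and let $\mathcal B$ be the set of bad pairs. By (4), every bad pair has $|F\setminus C|\ge f/2\ge2\eta f$.

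\emph{The edges from $H_2$ to $V_0\cup H_1$.} Let $I$ be the set of members in $H_2$ that fit both $T^*$ and $F^*$.
\begin{enumerate}
\item[(5)] At most $4m$ nodes of $H_2$ fit $T^*$, as in (2).
\item[(6)] At most $\eta^2m$ members in $H_2$ lie outside $I$, by (F1) and (N1).
\item[(7)] All but $\eta^2m$ members $t\in H_2$ satisfy $\nu_{t-1}(\cQ_t\cap\mathcal B)\le\beta^{1/2}\,\nu_{t-1}(\cP_t)$.
\end{enumerate}
To see (7), condition on the earlier steps and on the edges from $t$ to $V_0$. These determine $\nu_{t-1}$ and $\cP_t$, while the edges from $t$ to $H_1$ are still fresh. By (F3), $\nu_{t-1}(\cQ_t\cap\mathcal B)$ has conditional mean at most $\beta\,\nu_{t-1}(\cP_t)$. So the inequality fails with conditional probability at most $\beta^{1/2}$, and (N1) applies.

Now follow the weight of $h^*$ under \eqref{eq:rec2}. It starts at no less than $e^{-(B+3)m}$. It does not change when $t$ does not fit $T^*$, and it is at worst halved when $t$ does. For $t\in I$ it is multiplied by at least $\nu_{t-1}(\cP_t)/\{2\nu_{t-1}(\cQ_t)\}$. The final weight is at most one, so (5) gives
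\[
\sum_{t\in I}\log\frac{\nu_{t-1}(\cP_t)}{\nu_{t-1}(\cQ_t)}\le(B+3)m+4m\log2\le(B+6)m .
\]
All terms are nonnegative. Hence the ratio exceeds $\beta^{-1/4}$ for at most $4(B+6)m/\log(1/\beta)\le\eta^2m$ nodes of $I$. Combining this with (6) and (7), all but $3\eta^2m$ members $t\in H_2$ have $\cQ_t\ne\emptyset$ and
\[
\nu_{t-1}(\mathcal B\mid\cQ_t)\le\beta^{1/2}\beta^{-1/4}=\beta^{1/4}.
\]

\emph{The draws.} These are independent given the graph, so (N1) gives the last event.
\begin{enumerate}
\item[(8)] At most $\eta^2m$ of those members draw a bad pair.
\end{enumerate}
On events (1) to (8), all but $4\eta^2m$ members $t\in H_2$ receive a set $S_t\in\cL$ that is not bad. \qed

\end{document}
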